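\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{theorem}{section}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cco}{\overline{\mathrm{co}}\,}
\newcommand{\haus}{\mathrm{haus}}
\newcommand{\eps}{\varepsilon}

\title[A sharp threshold for relaxation of sweeping processes]{A sharp continuity threshold for the relaxation of trajectory-control pairs in sweeping processes with one-sided Lipschitz perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider integro-differential prox-regular sweeping processes in a separable Hilbert space, perturbed by an integrably bounded one-sided Lipschitz multimapping with closed values and a concave modulus of continuity $\omega$. Trajectory-control pairs are dense among relaxed pairs for all such processes if and only if $\int_0^1\omega(r)^{-2}dr=+\infty$. The critical H\"older exponent is thus $1/2$. Sufficiency requires no compactness, and necessity is shown with a fixed half-space of $\R^3$. For $\omega(r)\geq\sqrt r$ we also obtain matching upper and lower bounds for the worst-case dependence of pairs on the initial point.
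\end{abstract}

\keywords{Sweeping process, prox-regular set, one-sided Lipschitz multimapping, relaxation, Yamada-Watanabe condition, Volterra integral}

\maketitle

\section{Introduction}
The differential inclusion
\[
-\dot x(t)\in N_{C(t)}x(t),\qquad x(0)=x_0\in C(0),
\]
is due to Moreau \cite{More}, who studied it for convex sets $C(t)$ moving in a Hilbert space $H$. Edmond and Thibault \cite{ET} proved well-posedness for prox-regular sets and a Lipschitz single-valued perturbation, and applied it to the relaxation of a control problem. A Volterra term was added by Bouach, Haddad and Thibault \cite{BHT}. Haddad, Gaouir and Thibault \cite{HGT} then treated the system
\begin{equation}\label{eq-P}
\begin{cases}
-\dot x(t)\in N_{C(t)}x(t)+f_1(t,x(t))+\int_0^tf_2(t,s,x(s))\,ds+z(t),\\
x(0)=x_0,
\end{cases}
\end{equation}
in which the control is subject to $z(t)\in F(t,x(t))$, and $F(t,\cdot)$ is Lipschitz with closed bounded values. Building on Filippov \cite{Fili} and Tolstonogov \cite{Tols}, they obtained solutions without compactness or convexity. They also indicated the following relaxation property: a pair $(y,v)$ admissible for $\cco F$ is a limit of pairs $(x_n,z_n)$ admissible for $F$, with $x_n\to y$ uniformly and $z_n\to v$ weakly in $L^1$.

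The convergence of the controls is an essential part of this statement. When $C(t)=H$, it follows from that of the trajectories. Under a constraint it does not, because the normal cone can absorb part of the control. It then says that the reaction of the constraint is approximated together with the motion.

The usual way of weakening the Lipschitz hypothesis is Donchev's one-sided Lipschitz condition. For unconstrained inclusions, relaxation and stability theorems under this condition are given in \cite{Donc,DF}, and a modified version of it is used in Hilbert spaces in \cite{DFM}. For \eqref{eq-P}, the closest results are those of Jourani, Narv\'aez and Vilches. They prove existence for convex-valued perturbations in \cite{JNV1}, and a Filippov theorem for one-sided Lipschitz perturbations in \cite{JNV2}. Both papers allow discontinuous $F$, but require a compactness condition on $C$ or on $F$. The estimates of \cite{JNV2} concern trajectories only.

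Our aim is to find how far the Lipschitz hypothesis of \cite{HGT} can be lowered in this direction. Let $F$ be integrably bounded with closed values, and let $-F(t,\cdot)$ be one-sided Lipschitz on $H$ with a concave modulus of continuity $\omega$. For every $\omega$, solutions exist and their trajectories are dense among relaxed trajectories. By contrast, \emph{the relaxation property for pairs holds for all such data if and only if}
\begin{equation}\label{eq-YW}
\int_0^1\frac{dr}{\omega(r)^2}=+\infty
\end{equation}
(Theorems \ref{theo-upper} and \ref{theo-gap}). It therefore holds for moduli of order $\sqrt r$ or $\sqrt{r\log(1/r)}$. It can fail for the order $\sqrt r\,\log(1/r)$ and for every H\"older exponent below $1/2$. Condition \eqref{eq-YW} is the one that Yamada and Watanabe \cite{YW} introduced for stochastic equations, although our problem is deterministic.

In the counterexample, $C$ is a fixed half-space of $\R^3$, $F$ is autonomous with at most six points in each value, and the one-sided Lipschitz constant is zero. The construction also gives a quantitative lower bound. If $\omega(r)\geq\sqrt r$ on $[0,1]$, then moving the initial point by $\eps$ moves the set of pairs, in the worst case, by an amount of exact order
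\[
\Big(\int_{\eps^2}^1\frac{dr}{\omega(r)^2}\Big)^{-1},
\]
where controls are compared through their primitives (Theorems \ref{theo-upper} and \ref{theo-rate}). At the exponent $1/2$ this order is $1/\log(1/\eps)$. Finally, if the one-sided condition is imposed only on the constraint set, then even existence can fail in infinite dimensions, for every H\"older exponent below $1$ (Theorem \ref{theo-none}).

Section \ref{sect-prel} fixes the notation, and Section \ref{sect-main} contains the statements and proofs. The positive results use extremal aiming \cite{KS}, as is customary under one-sided conditions, and a nested construction related to the Baire category method \cite{DP}. Using a chattering coordinate to trigger non-Lipschitz growth is an idea of Pli\'s \cite{Plis}. The last example is in the spirit of Yorke \cite{York} and Godunov \cite{Godu}.

\section{Preliminaries}\label{sect-prel}
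Throughout, $H$ is a separable real Hilbert space with closed unit ball $\B$, and $I=[0,T]$. We write $d(x,S)$ for the distance to a set $S$, $\haus$ for the Hausdorff-Pompeiu distance, and $\sigma(p,S):=\sup_{u\in S}\langle p,u\rangle$. The proximal normal cone to $S$ at $x$ is $N_Sx$. A closed set $S$ is $R$-prox-regular exactly when
\begin{equation}\label{eq-hypo}
\langle n-n',x-x'\rangle\geq-\frac{\|n\|+\|n'\|}{2R}\|x-x'\|^2
\end{equation}
for all $x,x'\in S$, $n\in N_Sx$ and $n'\in N_Sx'$; see \cite{PRT} and \cite[Proposition 2.1]{HGT}.

A \emph{modulus} is a continuous concave nondecreasing function $\omega:[0,+\infty[\,\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. The normalization is harmless for bounded multimappings. A modulus is subadditive, and it satisfies $\omega(r)\geq r$ on $[0,1]$ and $\omega(cr)\leq c\,\omega(r)$ for $c\geq1$. We put
\[
J_\omega(\eps):=\int_{\eps^2}^1\frac{dr}{\omega(r)^2}\qquad\text{for }0<\eps\leq\tfrac12,
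\]
so that $J_\omega(\eps)\geq3/4$.

For $z\in L^1(I,H)$ let
\[
\|z\|_w:=\max_{t\in I}\Big\|\int_0^tz(s)\,ds\Big\|.
\]
For sequences dominated by one integrable function, convergence for $\|\cdot\|_w$ implies weak convergence in $L^1(I,H)$, as one sees by approximating test functions by step functions. The converse holds for such sequences when $\dim H<\infty$.

The next lemma is Gronwall's inequality applied to the running maximum.

\begin{lemma}\label{lem-Gron}
Let $V:I\to\R_+$ be continuous, $\kappa\in L^1(I,\R_+)$ and $c\geq0$. If $V(t)\leq c+\int_0^t\kappa(s)\max_{[0,s]}V\,ds$ for all $t\in I$, then $V\leq c\,e^{\|\kappa\|_1}$ on $I$.
\end{lemma}

A measurable multimapping from $I$ into $H$ with nonempty closed values has a sequence of measurable selections that is dense in each value \cite[Theorem III.9]{CV}. Consequently, a Carath\'eodory function that is bounded above on each value can be maximized, up to any prescribed positive error, by a measurable selection. One takes at each time the first suitable term of the sequence.

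\section{Main Results}\label{sect-main}

\subsection{Hypotheses on the data}
The hypotheses on $C$, $f_1$ and $f_2$ are those of \cite{HGT}.

\smallskip
\noindent$\cH(C)$. For some $R>0$ all the sets $C(t)$ are nonempty, closed and $R$-prox-regular. There is an absolutely continuous $\upsilon:I\to\R$ with $\haus(C(t),C(s))\leq|\upsilon(t)-\upsilon(s)|$ for all $s,t\in I$.

\smallskip
\noindent$\cH(f)$. The mappings $f_1:I\times H\to H$ and $f_2:I^2\times H\to H$ are measurable in the time variables. For some $\ell\in L^1(I)$ and $\ell_0\in L^1(I^2)$,
\[
\|f_1(t,x)\|\leq\ell(t)(1+\|x\|),\qquad\|f_2(t,s,y)\|\leq\ell_0(t,s)+\ell(t)\|y\|
\]
whenever $s\leq t$, $x\in H$ and $y\in\bigcup_{\tau\in I}C(\tau)$. For each ball of $H$ there is $L\in L^1(I)$ such that $f_1(t,\cdot)$ and $f_2(t,s,\cdot)$, $s\leq t$, are $L(t)$-Lipschitz on that ball.

\smallskip
Given a modulus $\omega$, we make the following hypothesis on $F$.

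\smallskip
\noindent$\cH_\omega(F)$. The multimapping $F:I\times H\rightrightarrows H$ has nonempty closed values and is measurable in $t$. There is an integrable function $\gamma\geq1$ such that, for all $t\in I$ and $x,y\in H$, one has $F(t,x)\subset\gamma(t)\B$ and
\begin{gather}
\sigma(x-y,F(t,y))\leq\sigma(x-y,F(t,x))+\gamma(t)\|x-y\|^2,\label{eq-OSL}\\
\haus(F(t,x),F(t,y))\leq\gamma(t)\,\omega(\|x-y\|).\label{eq-mod}
\end{gather}

\smallskip
Inequality \eqref{eq-OSL} is the one-sided Lipschitz condition for $-F$. The multimappings of \cite{HGT} satisfy $\cH_\omega(F)$ with $\omega(r)=\min\{r,1\}$. By \eqref{eq-mod}, $t\mapsto F(t,x(t))$ is measurable whenever $x(\cdot)$ is measurable.

Let $\cZ$ be the set of $z\in L^1(I,H)$ with $\|z(t)\|\leq\gamma(t)$ a.e. It is complete for the $L^1$ distance.

\begin{proposition}\label{prop-basic}
Assume $\cH(C)$ and $\cH(f)$, and let $M>0$. There is an integrable function $\kappa\geq\gamma$ with the following properties. For each $x_0\in C(0)\cap M\B$ and $z\in\cZ$, problem \eqref{eq-P} has a unique absolutely continuous solution $x$, and $\|\dot x\|\leq\kappa$ a.e. Let $y$ be the solution for $y_0\in C(0)\cap M\B$ and $v\in\cZ$, and put $p:=x-y$ and $P(t):=\max_{[0,t]}\|p\|$. Then
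\begin{gather}
\langle p,\dot p\rangle\leq-\langle p,z-v\rangle+\kappa\|p\|P\quad\text{a.e.},\label{eq-energy}\\
P(t)\leq e^{\|\kappa\|_1}\Big(\|x_0-y_0\|+\int_0^t\|z-v\|\,ds\Big).\label{eq-Lip}
\end{gather}
\end{proposition}

\begin{proof}
By \cite[Theorem 3.2(a)]{HGT}, which rests on \cite[Theorem 4.2]{BHT}, the solution exists and is unique, it stays in a fixed ball, and the normal vector in \eqref{eq-P} is bounded by a fixed $\varphi\in L^1(I)$. The ball and $\varphi$ do not depend on $x_0\in C(0)\cap M\B$ or $z\in\cZ$. This gives an integrable bound for $\dot x$. Subtracting the two inclusions and using \eqref{eq-hypo}, we obtain \eqref{eq-energy} as soon as $\kappa\geq\varphi/R+(1+T)L$. Hence $\frac{d}{dt}\|p\|\leq\|z-v\|+\kappa P$ a.e., and Lemma \ref{lem-Gron} on $[0,t]$ gives \eqref{eq-Lip}.
\end{proof}

We denote by $\cS(x_0,F)$ the set of pairs $(x,z)$ that satisfy \eqref{eq-P}, with $z$ measurable and $z(t)\in F(t,x(t))$ a.e. The elements of $\cS(x_0,\cco F)$ are the \emph{relaxed pairs}. Pairs are compared by the distance
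\[
D\big((x,z),(y,v)\big):=\|x-y\|_\infty+\|z-v\|_w.
\]

\subsection{Existence theorem}
In this subsection we assume $\cH(C)$, $\cH(f)$ and $\cH_\omega(F)$ for an arbitrary modulus $\omega$, and we fix $x_0\in C(0)$. We construct solutions whose control is almost extremal in a prescribed state-dependent direction.

For $z\in\cZ$, let $\zeta_z$ be the solution of \eqref{eq-P}, and put
\[
X_z(t):=\Big(\zeta_z(t),\int_0^tz(s)\,ds\Big)\in H^2.
\]
By Proposition \ref{prop-basic}, the mappings $X_z$ are uniformly bounded and equicontinuous. Moreover, $z\mapsto X_z$ is Lipschitz from $\cZ$ into $\mathcal C(I,H^2)$, and $X_z(t)$ depends only on $z|_{[0,t]}$.

An \emph{aiming field} is a mapping $\xi:I\times H^2\to H$ which is measurable in $t$, Lipschitz in the second variable uniformly in $t$, and such that $\xi(\cdot,0)$ is bounded. For $X=(x,Z)\in H^2$ and $u\in H$, set
\begin{gather*}
g_\xi(t,X,u):=d(u,F(t,x))+\big[\sigma(\xi(t,X),F(t,x))-\langle\xi(t,X),u\rangle\big]^+,\\
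E_\xi(z):=\int_Ig_\xi(t,X_z(t),z(t))\,dt.
\end{gather*}
For $X,X'$ in a fixed bounded set and $u,u'\in\gamma(t)\B$, inequality \eqref{eq-mod} gives a constant $K$ such that
\begin{equation}\label{eq-g}
|g_\xi(t,X,u)-g_\xi(t,X',u')|\leq K\big(\|u-u'\|+\gamma(t)\,\omega(\|X-X'\|)\big).
\end{equation}
In particular, $E_\xi$ is uniformly continuous on $\cZ$.

\begin{lemma}\label{lem-slice}
Let $\xi$ be an aiming field and $\delta>0$. There exist $z\in\cZ$ with $E_\xi(z)<\delta$, an aiming field $\xi^*$ and a number $\delta^*>0$ such that
\[
z'\in\cZ,\quad E_{\xi^*}(z')\leq\delta^*\quad\Longrightarrow\quad\|z'-z\|_1<\delta.
\]
\end{lemma}

\begin{proof}
Let $\mu,\eta\in\,]0,1[$. Below, $K$ denotes various constants that depend on the data and on $\xi$, but not on $\mu$, $\eta$ or $z'$. Choose $\tau>0$ such that $\|X_z(t)-X_z(s)\|\leq\eta^2$ whenever $z\in\cZ$ and $|t-s|\leq\tau$.

\smallskip
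\noindent\textbf{Step 1. Construction of $z$.}
We define $z$ successively on the intervals $I\cap[j\tau,(j+1)\tau[$. On each of them the delayed state
\[
\tilde X(t)=(\tilde x(t),\tilde Z(t)):=X_z((t-\tau)^+)
\]
is already known. Choose a measurable $u(t)\in F(t,\tilde x(t))$ that maximizes
\[
u\mapsto\langle\xi(t,\tilde X(t)),u\rangle+\frac{\mu}{2\gamma(t)}\|u\|^2
\]
over $F(t,\tilde x(t))$ up to the error $\eta$. Put $e(t):=\xi(t,\tilde X(t))+\mu u(t)/\gamma(t)$, so that $\|e(t)\|\leq K$. Expanding the square, and omitting the variable $t$, we get
\begin{equation}\label{eq-expose}
\langle e,u'-u\rangle+\frac{\mu}{2\gamma}\|u'-u\|^2\leq\eta\qquad\text{for all }u'\in F(t,\tilde x).
\end{equation}
By \eqref{eq-mod} we can choose a measurable $z$ with
\begin{equation}\label{eq-shift}
z\in F(t,\tilde x-\eta e),\qquad\|z-u\|\leq\gamma\,\omega(\eta\|e\|)+\eta\leq K\gamma\,\omega(\eta).
\end{equation}
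This defines $z\in\cZ$. The choice of $u$ gives $g_\xi(t,\tilde X,u)\leq\eta+\mu\gamma/2$, so \eqref{eq-g} yields
\begin{equation}\label{eq-Ez}
E_\xi(z)\leq K(\mu+\omega(\eta)).
\end{equation}

\smallskip
\noindent\textbf{Step 2. The new aiming field.}
Put $\xi^*(t,(x,Z)):=x-\tilde x(t)+\eta e(t)$ and $\delta^*:=\eta^2$. Let $z'\in\cZ$ satisfy $E_{\xi^*}(z')\leq\eta^2$, and let $g(t)$ be the integrand of $E_{\xi^*}(z')$. Write
\[
x':=\zeta_{z'},\qquad p:=x'-\zeta_z,\qquad P(t):=\max_{[0,t]}\|p\|,\qquad q:=x'-\tilde x+\eta e.
\]
By \eqref{eq-shift} and by \eqref{eq-OSL} at the points $x'$ and $\tilde x-\eta e$,
\[
\langle q,z\rangle\leq\sigma(q,F(t,x'))+\gamma\|q\|^2\leq\langle q,z'\rangle+g+\gamma\|q\|^2.
\]
We have $\|q-p-\eta e\|\leq\eta^2$, and hence $\|q\|^2\leq2\|p\|^2+K\eta^2$. Together with \eqref{eq-energy}, this gives
\begin{equation}\label{eq-star}
\langle p,\dot p\rangle+\eta\langle e,z-z'\rangle\leq3\kappa P^2+K\eta^2\gamma+g\quad\text{a.e.}
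\end{equation}

Since $|\langle e,z-z'\rangle|\leq K\gamma$ and $p(0)=0$, Lemma \ref{lem-Gron} first shows that $P(T)^2\leq K\eta$. Therefore
\[
d(z',F(t,\tilde x))\leq g+K\gamma\,\omega(\sqrt\eta).
\]
The left-hand side of \eqref{eq-expose} is $K$-Lipschitz in $(u,u')\in\gamma\B\times\gamma\B$. Using the last inequality and \eqref{eq-shift} to replace $(u,u')$ by $(z,z')$, we obtain
\[
\frac{\mu}{2\gamma}\|z'-z\|^2\leq\langle e,z-z'\rangle+K\big(g+\gamma\,\omega(\sqrt\eta)\big).
\]
We insert this in \eqref{eq-star} and integrate:
\[
\frac12\|p(t)\|^2+\frac{\eta\mu}{2}\int_0^t\frac{\|z'-z\|^2}{\gamma}\,ds\leq3\int_0^t\kappa P^2\,ds+K\eta\,\omega(\sqrt\eta).
\]
A second application of Lemma \ref{lem-Gron} gives $P(T)^2\leq K\eta\,\omega(\sqrt\eta)$. The whole right-hand side is therefore at most $K\eta\,\omega(\sqrt\eta)$. By the Cauchy-Schwarz inequality,
\[
\|z'-z\|_1^2\leq\|\gamma\|_1\int_I\frac{\|z'-z\|^2}{\gamma}\,ds\leq\frac K\mu\,\omega(\sqrt\eta).
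\]
In view of \eqref{eq-Ez}, it remains to choose first $\mu$ and then $\eta$ small enough.
\end{proof}

\begin{theorem}\label{theo-exist}
Assume $\cH(C)$, $\cH(f)$ and $\cH_\omega(F)$ for some modulus $\omega$. For every $x_0\in C(0)$, every aiming field $\xi$ and every $\delta>0$, there is $(x,z)\in\cS(x_0,F)$ with $E_\xi(z)\leq\delta$. In particular, $\cS(x_0,F)\neq\emptyset$.
\end{theorem}

\begin{proof}
Each set $U(\xi,\delta):=\{z\in\cZ:E_\xi(z)\leq\delta\}$ is closed, and it is nonempty by Lemma \ref{lem-slice}. Apply that lemma with a much smaller tolerance, and use the uniform continuity of $E_\xi$. This shows that $U(\xi,\delta)$ contains sets $U(\xi^*,\delta^*)$ of arbitrarily small diameter. The number $\delta^*$ may be decreased at will.

Starting from $U(\xi,\delta)$, we thus obtain a decreasing sequence of nonempty closed sets $U(\xi_j,\delta_j)$ whose diameters tend to zero, with $\delta_j\to0$. Since $\cZ$ is complete, they have a common point $z$. It satisfies $\int_Id(z(t),F(t,\zeta_z(t)))\,dt\leq\delta_j$ for all $j$. The values of $F$ are closed, so $(\zeta_z,z)\in\cS(x_0,F)$.
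\end{proof}

\subsection{Relaxation theorem}
We now choose the aiming field so as to follow a given relaxed pair.

\begin{theorem}\label{theo-upper}
Assume $\cH(C)$, $\cH(f)$ and $\cH_\omega(F)$. Let $x_0,y_0\in C(0)\cap M\B$ and $(y,v)\in\cS(y_0,\cco F)$, and put
\[
\Delta:=\inf\big\{D\big((x,z),(y,v)\big):(x,z)\in\cS(x_0,F)\big\}.
\]
The following assertions hold with a constant $K$ that depends only on $\|\kappa\|_1$, where $\kappa$ is given by Proposition \ref{prop-basic}.

\noindent{\rm(a)} $\inf\{\|x-y\|_\infty:(x,z)\in\cS(x_0,F)\}\leq K\|x_0-y_0\|$.

\noindent{\rm(b)} Whenever $0<r_0<r_1\leq1$,
\[
\Delta\leq K\bigg[\frac{\|x_0-y_0\|^2}{r_0}+\omega(r_1)+\Big(\int_{r_0}^{r_1}\frac{dr}{\omega(r)^2}\Big)^{-1}\bigg].
\]

\noindent{\rm(c)} If \eqref{eq-YW} holds, then $\cS(x_0,F)$ is dense in $\cS(x_0,\cco F)$ for the distance $D$.

\noindent{\rm(d)} If $\omega(r)\geq\sqrt r$ on $[0,1]$, $0<\eps\leq1/2$ and $\|x_0-y_0\|\leq\eps$, then $\Delta\leq12K/J_\omega(\eps)$.
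\end{theorem}

\begin{proof}
For a pair $(x,z)$ provided by Theorem \ref{theo-exist}, we write $p:=x-y$ and $P(t):=\max_{[0,t]}\|p\|$, and we let $g(t)$ be the integrand of $E_\xi(z)$.

\smallskip
(a) Take $\xi(t,(x,Z)):=x-y(t)$ and $E_\xi(z)\leq\delta$. By \eqref{eq-OSL},
\[
\langle p,v\rangle\leq\sigma(p,F(t,y))\leq\langle p,z\rangle+g+\gamma\|p\|^2.
\]
Thus $\langle p,\dot p\rangle\leq2\kappa P^2+g$ by \eqref{eq-energy}. Lemma \ref{lem-Gron} gives $P(T)^2\leq e^{4\|\kappa\|_1}(\|p(0)\|^2+2\delta)$, and $\delta$ is arbitrary.

\smallskip
(b) Put $A:=\int_{r_0}^{r_1}\omega^{-2}dr$, and define $\rho:I\to[r_0,r_1]$ by
\[
\int_{r_0}^{\rho(t)}\frac{dr}{\omega(r)^2}=\frac{A}{\|\gamma\|_1}\int_0^t\gamma(s)\,ds.
\]
The function $\rho$ is increasing and absolutely continuous, and $\dot\rho=A\gamma\,\omega(\rho)^2/\|\gamma\|_1$ a.e. Let $\psi(w):=(\|w\|^2+r_1^2)^{1/2}$. Its gradient is Lipschitz and has norm at most $1$. Hence
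\[
\xi(t,(x,Z)):=x-y(t)-\rho(t)\nabla\psi\Big(Z-\int_0^tv(s)\,ds\Big)
\]
is an aiming field. Take $(x,z)\in\cS(x_0,F)$ with $E_\xi(z)\leq r_0^2$, and set
\[
w(t):=\int_0^t(z-v)\,ds,\qquad q:=p-\rho\nabla\psi(w),\qquad V:=\frac{\|p\|^2}{2\rho}+\psi(w).
\]

The point $y+q$ lies within distance $\rho$ of $x$. We apply \eqref{eq-OSL} to $y+q$ and $y$, and then \eqref{eq-mod} to $y+q$ and $x$:
\[
\langle q,v\rangle\leq\sigma(q,F(t,y+q))+\gamma\|q\|^2\leq\langle q,z\rangle+g+\gamma\,\omega(\rho)\|q\|+\gamma\|q\|^2.
\]
Put $m:=\omega(\rho)\|p\|/\rho$. From \eqref{eq-energy} and $\|q\|\leq\|p\|+\rho$ we deduce that, a.e.,
\begin{align*}
\dot V&\leq\frac{\langle q,v-z\rangle}{\rho}+\frac{\kappa P^2}{\rho}-\frac{\dot\rho\,\|p\|^2}{2\rho^2}\\
&\leq\frac{g}{r_0}+\frac{3\kappa P^2}{\rho}+\gamma\big(\omega(\rho)+2\rho\big)+\gamma\Big(m-\frac{A\,m^2}{2\|\gamma\|_1}\Big).
\end{align*}
The last bracket is at most $\|\gamma\|_1/(2A)$, whatever the value of $m$. Since $\rho$ is increasing, $P(t)^2/\rho(t)\leq2\max_{[0,t]}V$. Consequently,
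\[
\dot V(t)\leq6\kappa(t)\max_{[0,t]}V+\frac{g(t)}{r_0}+\gamma(t)\Big(3\omega(r_1)+\frac{\|\gamma\|_1}{2A}\Big).
\]
Now $V(0)=\|p(0)\|^2/(2r_0)+r_1$ and $\int_Ig/r_0\leq r_0\leq r_1\leq\omega(r_1)$. By Lemma \ref{lem-Gron}, $V$ is bounded by a constant multiple of the square bracket in (b). We conclude by noting that $\|w\|\leq V$ and $\|p\|\leq\sqrt{2r_1V}\leq r_1+V$.

\smallskip
(c) Take $y_0=x_0$ in (b), let $r_0\to0$, and then let $r_1\to0$.

\smallskip
(d) Choose $r_0<r_1$ so that they divide $[\eps^2,1]$ into three intervals, on each of which $\omega^{-2}$ has integral $A:=J_\omega(\eps)/3$. Since $\omega(r)^2\geq r$, we have $A\leq\log(r_0/\eps^2)$. Thus $\eps^2/r_0\leq e^{-A}\leq1/A$. With $r_2:=\omega(r_1)^2\in[r_1,1]$ we also have
\[
A\leq\int_{r_1}^{r_2}\frac{dr}{r_2}+\int_{r_2}^1\frac{dr}r\leq1+\log\frac1{r_2}.
\]
Hence $\omega(r_1)\leq e^{(1-A)/2}\leq2/A$, and (b) gives $\Delta\leq4K/A$.
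\end{proof}

\begin{rem}
If $C(t)=H$ for all $t$, then \eqref{eq-P} is an equation, and integrating it bounds $\|z-v\|_w$ by a multiple of $\|x-y\|_\infty$. Assertion (a) then gives density and Lipschitz dependence of pairs for every modulus. The lower bounds that follow are therefore caused by the constraint.
\end{rem}

\subsection{Lower bounds}
Both lower bounds come from one planar multimapping. Fix a modulus $\omega$ and a number $\Lambda\geq1$. Let $\beta:[0,+\infty[\,\to[0,1]$ be continuous and nondecreasing, with
\begin{equation}\label{eq-beta}
0<\beta(r)\leq\Lambda\,\omega(r)\ \text{ for }r>0,\qquad\int_0^1\frac{dr}{\beta(r)}<+\infty.
\end{equation}
Define $a:\R\to\R_+$ by
\[
a(u)=0\ \text{ for }u\leq0,\qquad\int_0^{a(u)}\frac{dr}{\beta(r)}=u\ \text{ for }u>0.
\]
Then $a$ is of class $C^1$, with derivative $b:=\beta\circ a$. In particular, $a$ is convex and $1$-Lipschitz. For $(u,s)\in\R^2$ put $h(u,s):=\omega\big((s+a(u))^+\big)$ and
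\begin{equation}\label{eq-G}
G(u,s):=\big\{(1,1),\ (h(u,s),1),\ (-b(u),0)\big\}.
\end{equation}

We shall use $G$ as the set of free velocities in the half-plane $\{s\leq0\}$. At a boundary point with $u>0$, the first two velocities press on the wall and increase $u$. The third one decreases $u$ but exerts no pressure. A trajectory that stays near the origin must therefore give up part of the reaction.

\begin{lemma}\label{lem-G}
For all $x,y\in\R^2$ and $k\in G(x)$, there is $k'\in G(y)$ with $\langle x-y,k-k'\rangle\leq0$. Hence $F=-G$ satisfies \eqref{eq-OSL} with $0$ in place of $\gamma(t)$. Moreover, for $x=(u,s)$ and $y=(u',s')$,
\begin{equation}\label{eq-hausG}
\haus(G(x),G(y))\leq\max\big\{2\omega(\|x-y\|),\,|b(u)-b(u')|\big\}.
\end{equation}
\end{lemma}

\begin{proof}
Estimate \eqref{eq-hausG} holds because $\omega$ is subadditive and $a$ is $1$-Lipschitz. If $k=(1,1)$, take $k'=k$. If $k=(-b(u),0)$, take $k'=(-b(u'),0)$ and use the monotonicity of $b$. For $k=(h(x),1)$ there are three cases.

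If $u\geq u'$, take $k'=(1,1)$. Then $\langle x-y,k-k'\rangle=(u-u')(h(x)-1)\leq0$.

If $u<u'$ and $s'+a(u')\leq s+a(u)$, then $h(y)\leq h(x)$, and $k'=(h(y),1)$ is suitable.

If $u<u'$ and $s'+a(u')>s+a(u)$, the convexity of $a$ gives
\[
s-s'<a(u')-a(u)\leq b(u')(u'-u).
\]
For $k'=(-b(u'),0)$ we then have
\[
\langle x-y,k-k'\rangle=(u-u')h(x)-b(u')(u'-u)+s-s'\leq0.\qedhere
\]
\end{proof}

Since $h\leq1$, every $(k_1,\theta)\in\mathrm{co}\,G(u,0)$ satisfies
\begin{equation}\label{eq-co}
0\leq\theta\leq1,\qquad k_1\geq\theta\,\omega(a(u))-(1-\theta)\,b(u).
\end{equation}

\begin{lemma}\label{lem-escape}
Let $u:[0,1]\to\R_+$ be absolutely continuous and positive a.e., and let $\theta:[0,1]\to[0,1]$ be measurable. If $\dot u\geq\theta\,\omega(a(u))-(1-\theta)b(u)$ a.e., then
\begin{equation}\label{eq-escape}
\int_{a(u(0))}^{a(u(1))}\frac{dr}{\omega(r)\beta(r)}+(1+\Lambda)\int_0^1(1-\theta(t))\,dt\geq1.
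\end{equation}
\end{lemma}

\begin{proof}
For $\delta>0$, the function $\Omega_\delta(u):=\int_\delta^{\max\{u,\delta\}}\omega(a(\varsigma))^{-1}d\varsigma$ is Lipschitz. Since $b\leq\Lambda\,\omega\circ a$, we have a.e.
\[
\frac d{dt}\Omega_\delta(u(t))=\mathbf 1_{\{u>\delta\}}\frac{\dot u}{\omega(a(u))}\geq\mathbf 1_{\{u>\delta\}}\big(1-(1+\Lambda)(1-\theta)\big).
\]
Integrate over $[0,1]$, substitute $r=a(\varsigma)$, and let $\delta\to0$.
\end{proof}

The next theorem is the converse of Theorem \ref{theo-upper}(c).

\begin{theorem}\label{theo-gap}
Let $\omega$ be a modulus with $\int_0^1\omega^{-2}dr<+\infty$. Take
\[
I=[0,1],\quad H=\R^3,\quad C(t)=\{x:x_2\leq0\},\quad f_1(t,x)=(-|x_3|,0,0),\quad f_2=0.
\]
There is an autonomous multimapping $F$, with at most six points in each value, that has the following properties.

\noindent{\rm(a)} It satisfies $\cH_\omega(F)$ with $\gamma=2$, and \eqref{eq-OSL} holds even with $0$ in place of $\gamma(t)$.

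\noindent{\rm(b)} The pair $y\equiv0$, $v\equiv(0,-1,0)$ belongs to $\cS(0,\cco F)$.

\noindent{\rm(c)} Every $(x,z)\in\cS(0,F)$ satisfies $x_1\geq0$, $z_2\geq-1$ a.e., and
\begin{equation}\label{eq-gap}
\int_0^{x_1(1)}\frac{dr}{\omega(r)^2}+2\int_0^1(1+z_2(t))\,dt\geq1.
\end{equation}

In particular, no sequence $(x^n,z^n)$ in $\cS(0,F)$ satisfies both $x^n\to y$ uniformly and $z^n\to v$ weakly in $L^1$. The affine cost $x_1(1)+\int_0^1(1+z_2)\,dt$ vanishes at $(y,v)$, but it has a positive infimum on $\cS(0,F)$.
\end{theorem}

\begin{proof}
Take $\beta=\omega$ and $\Lambda=1$. Condition \eqref{eq-beta} holds because $\omega^{-1}\leq\omega^{-2}$. Put
\[
F(x):=\big(-G(x_1,x_2)\big)\times\{-1,1\}.
\]
Since $a$ is $1$-Lipschitz, $|b(u)-b(u')|\leq\omega(|u-u'|)$. Thus (a) follows from Lemma \ref{lem-G}. We have $(0,-1,\pm1)\in F(0)$ and $(0,1,0)\in N_{C(t)}0$, which gives (b).

Let $(x,z)\in\cS(0,F)$, and write $u:=x_1$ and $\theta:=-z_2$, so that $\theta\in\{0,1\}$ a.e. We have $\dot x_2=\theta\geq0$ a.e. on the set $\{x_2<0\}$. As $x_2(0)=0$, this forces $x_2\equiv0$. The normal cone acts only on the second coordinate, so \eqref{eq-co} gives
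\[
\dot u\geq\theta\,\omega(a(u))-(1-\theta)b(u)+|x_3|,\qquad|\dot x_3|=1\quad\text{a.e.}
\]

The derivative of an absolutely continuous function vanishes a.e. on each level set. Hence $x_3\neq0$ a.e. Since $b$ vanishes on $]-\infty,0]$, it follows that $\dot u>0$ a.e. on $\{u\leq0\}$. As $u(0)=0$, we conclude that $u\geq0$ and that $\{u=0\}$ is a null set. Lemma \ref{lem-escape} and the inequality $a(u(1))\leq u(1)$ now give \eqref{eq-gap}.

The left-hand side of \eqref{eq-gap} tends to zero when $x_1(1)$ and $\int_0^1(1+z_2)\,dt$ both do. This proves the last two assertions.
\end{proof}

We next show that the order in Theorem \ref{theo-upper}(d) cannot be improved, even if relaxed pairs are allowed as approximants. In the following statement only $F$ varies with $\eps$ and $\omega$, and $\gamma$ is fixed. The constant $K$ of Theorem \ref{theo-upper} is therefore the same for all these examples.

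\begin{theorem}\label{theo-rate}
Let $\omega$ be a modulus with $\omega(r)\geq\sqrt r$ on $[0,1]$, and let $0<\eps\leq1/2$. Take $I=[0,1]$, $H=\R^2$, $C(t)=\{x:x_2\leq0\}$ and $f_1=f_2=0$. There exist an autonomous multimapping $F$, with at most three points in each value and satisfying $\cH_\omega(F)$ with $\gamma=4$, and a pair $(y,v)\in\cS(0,F)$ such that
\[
D\big((x,z),(y,v)\big)\geq\frac{2^{-25}}{J_\omega(\eps)}\qquad\text{for every }(x,z)\in\cS\big((\eps,0),\cco F\big).
\]
\end{theorem}

\begin{proof}
Put $J:=J_\omega(\eps)$, $\Lambda:=4J\geq3$ and
\[
\beta(r):=\min\big\{\Lambda\,\omega(r),\ 2r^{1/3},\ \sqrt r/\eps,\ 1\big\}.
\]
This function is concave, and $\beta(r)\geq2\sqrt r$ on $[0,1/4]$. So \eqref{eq-beta} holds. Moreover $\int_0^{\eps^2}\beta^{-1}dr\leq\eps$, which means that $a(\eps)\geq\eps^2$. Let $F:=-G$, $y\equiv0$ and $v\equiv(0,-1)$. Then $(y,v)\in\cS(0,F)$.

\smallskip
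\noindent\textbf{Step 1. Verification of $\cH_\omega(F)$.}
By concavity, $\beta'(r)\leq\beta(r)/r$ for a.e. $r>0$. The function $b^2$ is locally Lipschitz on $]0,+\infty[$, and there
\[
0\leq(b^2)'=2\beta(a)^2\beta'(a)\leq2\beta(a)^3/a\leq16\quad\text{a.e.}
\]
Since $b$ is continuous and vanishes on $]-\infty,0]$, we obtain for all $u,u'\in\R$
\[
|b(u)-b(u')|\leq\min\{4|u-u'|^{1/2},1\}\leq4\omega(|u-u'|).
\]
By Lemma \ref{lem-G}, $\cH_\omega(F)$ holds with $\gamma=4$.

\smallskip
\noindent\textbf{Step 2. The estimate.}
Let $(x,z)\in\cS((\eps,0),\cco F)$, and let $\Delta$ be its distance to $(y,v)$. We may assume that $\Delta\leq1$. Write $u:=x_1$ and $\theta:=-z_2$. As in the preceding proof, $x_2\equiv0$, and \eqref{eq-co} gives the differential inequality of Lemma \ref{lem-escape}.

For $u>0$ we have $b(u)^2\leq a(u)/\eps^2\leq u\,b(u)/\eps^2$, so $b(u)\leq u/\eps^2$. Thus $\dot u\geq-u/\eps^2$ as long as $u$ is positive. Consequently $u>0$ on $[0,1]$, and \eqref{eq-escape} applies.

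On $[\eps^2,1]$ we have $\beta(r)\geq\min\{\Lambda\omega(r),r^{1/3}\}$, and hence
\[
\frac1{\omega(r)\beta(r)}\leq\frac1{\Lambda\,\omega(r)^2}+r^{-5/6}.
\]
Furthermore, $a(u(0))\geq\eps^2$, $a(u(1))\leq u(1)\leq\Delta$ and $\int_0^1(1-\theta)\,dt\leq\Delta$. Therefore \eqref{eq-escape} yields
\[
1\leq\frac J\Lambda+6\Delta^{1/6}+(1+\Lambda)\Delta\leq\frac14+6\Delta^{1/6}+6J\Delta.
\]
It follows that $\Delta^{1/6}\geq1/16$ or $J\Delta\geq1/16$. Since $J\geq3/4$, both cases give $\Delta\geq2^{-25}/J$.
\end{proof}

\subsection{The one-sided condition outside the constraint}
The set $\cS(x_0,F)$ involves only the values of $F(t,\cdot)$ on $C(t)$. Nevertheless, the proof of Lemma \ref{lem-slice} applies \eqref{eq-OSL} at points that may lie outside $C(t)$. Our last example shows that this cannot be avoided.

\begin{theorem}\label{theo-none}
Let $0<\alpha<1$, $H=\ell^2\times\ell^2$, $C(t)=C:=\ell^2\times\{0\}$ and $f_1=f_2=0$. There is a bounded autonomous multimapping $F$ with nonempty closed values which is $\alpha$-H\"older on $H$ and satisfies
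\[
\sigma(x-y,F(y))=\sigma(x-y,F(x))\qquad\text{for all }x,y\in C,
\]
and for which $\cS(0,F)=\emptyset$ for every $T>0$.
\end{theorem}

\begin{proof}
\textbf{Step 1. An auxiliary field.}
For $u\in\ell^2$ put $r_j(u):=(\sum_{i\geq j}u_i^2)^{1/2}$. With $\chi(s):=\min\{1,(2-s)^+\}$, define for each integer $m\geq0$
\[
S_m(u):=\big(u_j\,\chi(2^mr_j(u))\big)_{j\geq1}.
\]
The coordinates for which $r_j(u)<2^{1-m}$ form a tail of $u$ of norm at most $2^{1-m}$. Hence $\|S_m(u)\|\leq2^{1-m}$. If $r_j(u)\leq r_j(u')$, then
\[
|S_m(u)_j-S_m(u')_j|\leq|u_j-u'_j|+2^m\|u-u'\|\,|u_j|\,\mathbf 1_{\{r_j(u)<2^{1-m}\}}.
\]
These coordinates contribute at most $3\|u-u'\|$ to $\|S_m(u)-S_m(u')\|$. The others are treated symmetrically, so $S_m$ is $6$-Lipschitz.

It follows that $S:=\sum_{m\geq0}2^{m(1-\alpha)}S_m$ is bounded, and that
\[
\|S(u)-S(u')\|\leq\sum_{m\geq0}2^{m(1-\alpha)}\min\{6\|u-u'\|,2^{2-m}\}\leq K_\alpha\|u-u'\|^\alpha.
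\]
Let $Q:=\{u\in\ell^2:\|u\|\leq1,\ u_j\geq0\text{ for all }j\}$, and let $u^+$ be the coordinatewise positive part of $u$. For small $c>0$, the $\alpha$-H\"older mapping
\[
\phi(u):=c\big(S(u^+)+(2^{-j})_{j\geq1}\big)
\]
takes its values in $Q$, and all its coordinates are positive. If $u\in Q$ and $r_k(u)>0$, choose $m\geq0$ with $2^{-m-1}<r_k(u)\leq2^{-m}$. Keeping only the $m$-th term of $S$, we get
\begin{equation}\label{eq-tail}
\phi(u)_j\geq\frac c2\,r_k(u)^{\alpha-1}u_j\qquad\text{for all }j\geq k.
\end{equation}

\smallskip
\noindent\textbf{Step 2. The multimapping.}
Let $(q_n)_{n\geq1}$ be dense in $Q$, let $(e_n)_{n\geq1}$ be the canonical basis of $\ell^2$, and put
\[
F(u,u'):=-\big\{\big((1-2^{-n})q_n+2^{-n}\phi(u),\ e_n\big):n\geq1\big\}.
\]
This multimapping is bounded and $\alpha$-H\"older. Its values are closed, because their points are at mutual distance at least $\sqrt2$. The first components of the points of $-F(u,u')$ lie in $Q$. They are dense in $Q$, since $Q$ has no isolated point. Hence $\sigma((p,0),F(x))=\sigma(-p,Q)$ does not depend on $x$, which gives the stated equality.

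\smallskip
\noindent\textbf{Step 3. Nonexistence.}
Suppose that $(x,z)\in\cS(0,F)$. We may assume $T\leq1$. Since $N_Cx=\{0\}\times\ell^2$ on $C$, we have $x=(u,0)$, $\dot u\in Q$ a.e., and
\[
\dot u_j(t)\geq\lambda(t)\,\phi(u(t))_j>0\qquad\text{for all $j$ and a.e. }t.
\]
Here $\lambda(t):=2^{-n(t)}$, where the measurable index $n(t)$ is determined by the second component of $z(t)$. Thus $u(t)\in Q$, and $\varrho_k(t):=r_k(u(t))$ is positive for $t>0$. By \eqref{eq-tail},
\[
\varrho_k\dot\varrho_k=\sum_{j\geq k}u_j\dot u_j\geq\frac c2\,\lambda\,\varrho_k^{1+\alpha}\quad\text{a.e.}
\]
Therefore $\varrho_k(T)^{1-\alpha}\geq\frac c2(1-\alpha)\int_0^T\lambda\,dt>0$, and this bound does not depend on $k$. But the tails of $u(T)\in\ell^2$ tend to zero, a contradiction.
\end{proof}

\end{document}
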